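# Pointwise Velocity Turnpikes from Dissipativity: Rates and a Sharp Threshold for Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long optimal motions of systems with translational symmetry often stay close to a trim primitive. Strict dissipativity is known to bound the time spent away from the trim. Pointwise estimates of order $1/T$ have been derived for smooth problems with a nondegenerate optimality system. We prove a pointwise estimate, with both endpoints prescribed, from strict dissipativity and bounds on the costs of steering near the trim and of leaving it. The data need not be smooth or convex, and the dissipation rate $\alpha$ may be degenerate. We then consider fully actuated mechanical systems whose rotated cost is comparable to $\alpha(|v-\bar v|)+|\dot v|^2$, with $\alpha$ of superlinear power-type growth. Here the rate $1/T$ holds if $\int_0^1 s\,\alpha(s)^{-1/2}\,ds<\infty$. For one degree of freedom, this condition is also necessary whenever optimal solutions exist. Under compactness and controllability assumptions, we further show that strict dissipativity is equivalent to the velocity turnpike property of near-optimal solutions. Two examples illustrate the rates.

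## 1 Introduction

Reference motions of mechanical systems are often assembled from a few simple pieces. The planning method of [9], for instance, uses short maneuvers to link steady motions generated by a symmetry, called trim primitives. This paper asks how closely an optimal motion follows a trim when the horizon $T$ is long.

Turnpike theory deals with questions of this kind. For steady states, the turnpike property is closely tied to strict dissipativity [7, 11], and exponential estimates can be obtained by comparing costs [2, 3]. Trims pose an additional difficulty. The configuration does not enter the cost, but its terminal value is prescribed. Any displacement gained near the ends of the horizon must therefore be compensated elsewhere.

Faulwasser, Flaßkamp, Ober-Blöbaum and Worthmann introduced velocity turnpikes in [4]. In [5, Proposition 9] they derived a measure-type velocity turnpike from strict dissipativity. For the double integrator with quadratic cost they computed the pointwise, or *hyperbolic*, rate $1/T$ [5, Theorem 12]. They left converse results for future work.

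The measure-type result was extended to manifolds of trims in [6]. Pointwise estimates were obtained for linear-quadratic problems in [12], see also [10], and for symmetry-reduced problems with a hyperbolic equilibrium in [8]. The strongest result known to us for a prescribed terminal configuration is Trélat's linear turnpike theorem [15]. It gives the rate $1/T$, including for the adjoints, relative to a trim matched to the prescribed displacement. Besides dissipativity and controllability, it assumes $C^2$ data, unique normal extremals, uniformly bounded optimal solutions, and definiteness conditions on the Hessian of the Hamiltonian.

The present paper strengthens both results of [5] without these smoothness, uniqueness and definiteness assumptions.

- Theorem 5 gives a pointwise estimate for a general dissipation rate $\alpha$. It assumes bounds on the costs of steering near the trim and of leaving it. For $C^1$ data, compact constraints and a controllable linearization at an interior trim, it yields a pointwise turnpike even if the target misses the trim by $o(T)$.
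- Theorem 11 and Corollary 13 treat fully actuated systems with rotated cost comparable to $\alpha(|v-\bar v|)+|\dot v|^2$, where $\alpha$ has superlinear power-type growth. They give the optimal rate for this class and the exact condition on $\alpha$ for the hyperbolic rate. For $\alpha(s)=s^r$ the condition is $r<4$.
- Proposition 9 is a converse theorem for near-optimal solutions, under compactness and global controllability.

The main step moves displacement from one part of an optimal solution to boundedly many other parts, which are selected by a theorem of Stromquist and Woodall [13]. Cutting minimizers in this way goes back to Burago [1] and was used in homogenization by Tran and Yu [14]. We combine it with an iteration over shrinking neighborhoods of the trim, in the spirit of [2, 3].

Section 2 fixes the setting. Section 3 contains the pointwise estimate and the converse theorem. Section 4 determines the sharp rates, and Section 5 turns to inputs and adjoints. Examples follow in Section 6 and conclusions in Section 7.

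## 2 Preliminaries

### 2.1 Mechanics and Trims

We consider the translation-invariant system

$$\dot q=g(v,u),\qquad \dot v=f(v,u),\qquad q\in\mathbb R^n,\quad v\in\mathbb X_V\subseteq\mathbb R^l,\quad u\in\mathbb U\subseteq\mathbb R^m. \tag{1}$$

The mechanical systems of [5] have $g(v,u)=v$, and the general form is that of [15]. The configuration $q$ is unconstrained. The maps $f,g$ and the stage cost $\ell(v,u)$ are Borel and locally bounded. An *arc* is an absolutely continuous solution of (1) on a compact interval, with measurable input and integrable cost. The Optimal Control Problem (OCP) is

$$\text{minimize }\int_0^T\ell(v,u)\,dt\quad\text{over all arcs from }(q_0,v_0)\text{ to }(q_T,v_T). \tag{2}$$

Our estimates apply to every optimal solution. Uniqueness is not assumed.

A *trim* is a pair in $\mathbb X_V\times\mathbb U$ at which $f$ vanishes. We fix a trim $(\bar v,\bar u)$ and put

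$$\bar\xi=g(\bar v,\bar u),\qquad w=\ell-\ell(\bar v,\bar u),\qquad \eta=|(v-\bar v,u-\bar u)|,\qquad y(t)=q(t)-t\bar\xi.$$

For a set $A$ of times, $|A|$ is its Lebesgue measure and $z(A)=\int_A\dot y\,dt$ is the *offset* of the arc on $A$. The boundary conditions prescribe the total offset

$$d=q_T-q_0-T\bar\xi .$$

A *loop* is an arc that starts and ends with $v=\bar v$. Its offset may be nonzero. By symmetry, two arcs can be concatenated whenever their velocities match. A loop can be prolonged by following the trim.

Generic positive constants $c,C$ may change from line to line. They never depend on $T$, $d$ or the optimal solution.

### 2.2 Dissipativity and Cost Controllability

**Definition 1 (Strict dissipativity).** Let $\alpha:[0,\infty)\to[0,\infty)$ be continuous, with $\alpha(0)=0$ and $\alpha(s)/s$ positive and nondecreasing. OCP (2) is *strictly dissipative with rate $\alpha$* if there are $p\in\mathbb R^n$ and $S:\mathbb X_V\to\mathbb R$ such that the *rotated cost*

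$$J[a,b]=\int_a^b\big(w-p\cdot\dot y\big)\,dt+S(v(a))-S(v(b)) \tag{3}$$

satisfies, along every arc,

$$J[a,b]\ge\int_a^b\alpha\big(\max\{|v-\bar v|,|\dot y|\}\big)\,dt. \tag{4}$$

It is *input-state strictly dissipative* if (4) holds with the integrand $\alpha(\eta)$. □

For Lipschitz $g$, the input-state version implies (4) after rescaling the argument of $\alpha$. The notion in [5] is the input-state version with $p=0$, required along optimal solutions only. Its other differences are immaterial on compact constraint sets. A rate of class $\mathcal K$ has a positive convex minorant there, and a bounded storage function $S(q,v)$ can be replaced by $\sup_qS(q,v)$.

The rotated cost is nonnegative and additive. On feasible solutions of (2) it differs from the cost by a constant, so optimal solutions minimize $J$.

We have $x\le s\,\alpha(x)/\alpha(s)$ for $x\ge s>0$. Hence every arc satisfies

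$$\int_a^b|\dot y|\,dt\le s(b-a)+\frac{s}{\alpha(s)}J[a,b]. \tag{5}$$

If $|v-\bar v|\ge s$ throughout $[a,b]$, then

$$b-a\le\frac{J[a,b]}{\alpha(s)},\qquad \int_a^b|\dot y|\,dt\le\frac{s}{\alpha(s)}J[a,b]. \tag{6}$$

**Definition 2 (Escape cost).** A continuous, strictly increasing function $\beta$ on $[0,\infty)$ with $\beta(0)=0$ is an *escape cost* if every arc satisfies

$$\big|\beta(|v(b)-\bar v|)-\beta(|v(a)-\bar v|)\big|\le J[a,b].\qquad\square$$

If $|f|\le F$, then (4) shows that $\beta(s)=F^{-1}\int_0^s\alpha$ is an escape cost.

**Assumption 3 (Cost controllability).** There are constants $s_0>0$ and $M\ge2$, a nondecreasing function $\pi:[0,s_0]\to[0,\infty)$, and a continuous nondecreasing function $\kappa:(0,s_0]\to(0,\infty)$ with $\kappa(s)\le M\kappa(s/2)$, with the following properties. Put

$$\tau(s)=\kappa(s)/\alpha(s).$$

Then, for every $s\in(0,s_0]$:

- **(C1)** Every $v\in\mathbb X_V$ with $|v-\bar v|\le s$ lies on a loop of duration at most $M\tau(s)$ and rotated cost at most $M\kappa(s)$.
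- **(C2)** If $L\ge M\tau(s)$ and $|z|\le sL/M$, there is a loop of duration $L$ and offset $z$ with rotated cost at most $M\kappa(s)+|z|\,\pi(|z|/L)$. □

Thus $\kappa(s)$ is the cost of a maneuver of amplitude $s$, and $\pi(\delta)$ is the price per unit offset at drift speed $\delta$. The assumption is verified in Lemma 7 and in the proof of Theorem 11.

We call $(v_0,v_T)$ *$R$-reachable* if there are arcs from $v_0$ to $\bar v$ and from $\bar v$ to $v_T$ whose durations and rotated costs are at most $R$. Constants may depend on $R$.

We use the following theorem of Stromquist and Woodall [13]. Given $N$ nonatomic probability measures on a compact interval and $\vartheta\in[0,1]$, some union of at most $N$ intervals has measure $\vartheta$ for each of them.

**Lemma 4 (Cutting).** Let $I$ be a compact interval, $h\in L^1(I,\mathbb R^j)$ and $\vartheta\in[0,1]$. Then $\int_Ah=\vartheta\int_Ih$ for some union $A\subseteq I$ of at most $j+1$ closed intervals.

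*Proof.* Apply the theorem to the normalized measures with densities $1+|h|$ and $1+|h|+h_i$, $i=1,\dots,j$, and subtract. ∎

## 3 Pointwise Velocity Turnpikes and Dissipativity

The estimate involves a profile $\theta$ for the incoming and leaving arcs, and a bound $\Delta$ for the offset left to the middle of the horizon:

$$\theta(t)=\inf\Big\{s\in(0,s_0]:\int_s^{s_0}\frac{\tau(x)}{x}\,dx\le t\Big\},\qquad \Delta(\rho)=|d|+\int_\rho^{s_0}\tau(x)\,dx. \tag{7}$$

The profile decreases from $s_0$ to $0$. It solves $\dot\theta=-\theta/\tau(\theta)$ as long as it is positive.

**Theorem 5 (Dissipativity ⇒ pointwise velocity turnpike).** Let OCP (2) be strictly dissipative with rate $\alpha$ and escape cost $\beta$, and let Assumption 3 hold. For every $R$ there is $C_0\ge1$ with the following property. Let $(v_0,v_T)$ be $R$-reachable, and let $T>0$, $d\in\mathbb R^n$ and $\rho\in(0,s_0/4]$ satisfy

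$$\frac{C_0\Delta(\rho)}{T}\le\rho,\qquad C_0\,\pi\Big(\frac{C_0\Delta(\rho)}{T}\Big)\le\frac{\alpha(\rho)}{\rho}. \tag{8}$$

Then every optimal solution satisfies, for all $t\in[0,T]$,

$$\beta(|v(t)-\bar v|)\le C_0\,\kappa\Big(\max\Big\{\rho,\ \theta\Big(\frac t{C_0}\Big),\ \theta\Big(\frac{T-t}{C_0}\Big)\Big\}\Big). \tag{9}$$

The first $\theta$-term can be omitted if $v_0=\bar v$, and the second if $v_T=\bar v$. □

For the proof we shift $v$ so that $\bar v=0$, and we fix an optimal solution. Assumption 3 persists when $M$ is increased, so we may assume $R\le M\min\{\tau(s_0),\kappa(s_0)\}$. Put

$$N=n+2,\qquad B=2(N+1)M^2,\qquad K=6BM,\qquad C_0=8K^2M.$$

Note that $\tau(s)\le M\tau(x)$ for $x\in[s/2,s]$.

Let $s\le s_0/2$. We call $[a,b]\subseteq[0,T]$ *$s$-anchored* if there are arcs from $v(a)$ to $0$ and from $0$ to $v(b)$, each of duration at most $M^2\tau(s)$ and rotated cost at most $M^2\kappa(s)$. By (5), each of these connecting arcs has offset of norm at most $2M^2s\tau(s)$. By (C1), an endpoint with $|v|\le2s$ always has such a connecting arc. The interval $[0,T]$ is $s_0/2$-anchored.

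An *$s$-excursion* in an interval $I$ is the closure of a connected component of $\{t\in I:|v(t)|>s\}$.

**Lemma 6 (Cost of an excursion).** Let $I$ be $s$-anchored, and suppose that $\delta>0$ satisfies

$$|z(I)|+s\tau(s)\le\delta|I|,\qquad K\delta\le s,\qquad K\pi(K\delta)\le\alpha(s)/s. \tag{10}$$

Then every $s$-excursion in $I$ has rotated cost at most $K\kappa(s)$, duration at most $K\tau(s)$, and offset of norm at most $Ks\tau(s)$.

*Proof.* By (6), it suffices to bound the rotated cost. The rotated costs of the excursions are positive and have a finite sum. If there are any excursions, one of them, say $E$, therefore has the largest rotated cost $J_*$. We may assume $J_*\ge\kappa(s)$. Set

$$Z=\frac{sJ_*}{\alpha(s)},\qquad Y=\min\{Z,\delta|I|\}\ge s\tau(s).$$

By (6), $\int|\dot y|\le Z$ on each excursion.

*Step 1: the set to be replaced.* We construct a union $A\supseteq E$ of at most $N+1$ disjoint $s$-anchored intervals with

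$$|A|\ge Y/\delta,\qquad |z(A)|\le(2N+2)Y.$$

If $Y=\delta|I|$, take $A=I$. Otherwise $Y=Z$. Apply Lemma 4 with $h=(1,\dot y)$ and $\vartheta=Y/(\delta|I|)$. This gives a union $A_0$ of at most $N$ closed intervals with $|A_0|=Y/\delta$ and $|z(A_0)|\le Y$.

Form $A$ by adding $E$ to $A_0$, together with the excursion through each endpoint of $A_0$ at which $|v|>s$. At most $2N+1$ excursions are added, which gives the bound on $z(A)$. The set $A$ has at most $N+1$ components. The left endpoint of a component either is the left endpoint of $I$ or satisfies $|v|\le s$, and likewise on the right. So the components are $s$-anchored.

*Step 2: the competitor.* Replace the solution on each component of $A$ by its two connecting arcs. Together, these arcs have duration at most $B\tau(s)$, rotated cost at most $B\kappa(s)$, and offset of norm at most $2Bs\tau(s)\le2BY$.

Let $L$ and $z$ be the duration and the offset that are now missing. Since $|A|\ge Y/\delta\ge K\tau(s)\ge2B\tau(s)$, we have

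$$L\ge\frac{Y}{2\delta}\ge M\tau(s),\qquad |z|\le3BY,\qquad \frac{|z|}{L}\le6B\delta=\frac{K\delta}{M}\le\frac sM .$$

By (C2) and (10), there is a loop of duration $L$ and offset $z$ whose rotated cost is at most

$$M\kappa(s)+3BZ\,\pi(K\delta)\le M\kappa(s)+J_*/2.$$

Insert this loop between one pair of connecting arcs. After shifting the retained pieces in $t$ and $q$, we obtain a feasible solution of (2). The retained pieces keep their rotated costs, so optimality gives

$$J_*\le J(A)\le(B+M)\kappa(s)+J_*/2,$$

where $J(A)$ is the sum over the components of $A$. Hence $J_*\le2(B+M)\kappa(s)\le K\kappa(s)$. ∎

*Proof of Theorem 5.* Let $s_k=2^{-k}s_0$, and let $k_*\ge1$ be the largest index with $s_{k_*}\ge2\rho$. Then $s_{k_*}<4\rho$. Comparing $\tau(s_j)$ with $\tau$ on $[s_{j+1},s_j]$ gives

$$\sum_{j=1}^{k_*}s_j\tau(s_j)\le2M\int_\rho^{s_0}\tau(x)\,dx,\qquad \sum_{j=1}^{k}\tau(s_j)\le2M\int_{s_{k+1}}^{s_0}\frac{\tau(x)}x\,dx. \tag{11}$$

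Put $\Delta=\Delta(\rho)$, $\delta=8KM\Delta/T$ and $I_0=[a_0,b_0]=[0,T]$. We show by induction on $k=1,\dots,k_*$ that Lemma 6 applies to $I_{k-1}$ with $s=s_k$, and that $|v|\le s_k$ somewhere in $I_{k-1}$. We then define $I_k=[a_k,b_k]$ by the first and the last such time.

Assume this has been done for all indices below $k$. The interval $I_{k-1}$ is $s_k$-anchored. It arises from $[0,T]$ by removing at most two $s_j$-excursions for each $j<k$. Lemma 6, the first sum in (11), the bound $s_j\ge2\rho$ and (8) give

$$T-|I_{k-1}|\le2K\sum_{j=1}^{k-1}\tau(s_j)\le\frac{2KM\Delta}{\rho}\le\frac T2,$$

$$|z(I_{k-1})|+s_k\tau(s_k)\le|d|+2K\sum_{j=1}^{k}s_j\tau(s_j)\le4KM\Delta\le\delta|I_{k-1}|.$$

Since $K\delta=C_0\Delta/T$, condition (8) also gives

$$K\delta\le\rho\le s_k/2,\qquad K\pi(K\delta)\le\alpha(\rho)/\rho\le\alpha(s_k)/s_k .$$

So (10) holds. Moreover, $|I_{k-1}|\ge s_k\tau(s_k)/\delta\ge2K\tau(s_k)$, so no $s_k$-excursion fills $I_{k-1}$. This completes the induction.

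By (C1), $\beta(|v(t)|)\le M\kappa(s_k)$ whenever $|v(t)|\le s_k$. Each $s_k$-excursion in $I_{k-1}$ has an endpoint of this kind. Definition 2 and Lemma 6 therefore yield

$$\beta(|v(t)|)\le(M+K)\,\kappa(s_k)\qquad\text{for }t\in I_{k-1},\ 1\le k\le k_*. \tag{12}$$

Given $t$, take the largest $k\le k_*$ with $t\in I_{k-1}$. If $k=k_*$, then $s_k<4\rho$. Otherwise $t<a_k$ or $t>b_k$. In the first case, (11) gives

$$t<K\sum_{j=1}^k\tau(s_j)\le C_0\int_{s_{k+1}}^{s_0}\frac{\tau(x)}x\,dx,$$

so $\theta(t/C_0)>s_k/2$. The second case is symmetric. Thus $s_k$ is at most four times the maximum in (9). Since $\kappa(s_k)\le M^2\kappa(s_k/4)$ and $(M+K)M^2\le C_0$, inequality (12) implies (9).

If $v_0=0$, then $a_k=0$ for all $k$, and the first case does not occur. The same reasoning applies to $v_T=0$. ∎

Next we verify Assumption 3 in a standard situation. We call the trim *regular* if it is interior to $\mathbb X_V\times\mathbb U$, the maps $f,g$ are $C^1$ near it, and the linearization of (1) along it is controllable in $(q,v)$. For $g(v,u)=v$, the last condition means that $\partial f/\partial u$ has rank $n$.

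**Lemma 7 (Regular trims).** Let the trim be regular and OCP (2) strictly dissipative. Suppose that, for some $\lambda\in\mathbb R^l$,

$$\tilde w:=w-p\cdot(g-\bar\xi)-\lambda\cdot f\le\omega(\eta)\quad\text{near the trim}, \tag{13}$$

where $\omega$ is continuous, $\omega(s)/s$ is positive and nondecreasing, and $\omega(2s)\le C\omega(s)$. Then Assumption 3 holds with $\kappa=\omega$ and $\pi(s)=C\omega(s)/s$.

If $\ell$ is $C^1$ near the trim, then (13) holds with some such $\omega(s)=o(s)$. If $f,g,\ell$ are $C^2$ there, it holds with $\omega(s)=Cs^2$.

*Proof.* Controllability and the inverse function theorem give the following for small $s$. Any two velocities within distance $s$ of $\bar v$ can be joined in unit time, with any prescribed offset of norm at most $s$, by an arc on which $\eta\le Cs$.

By the Hautus test at $0$, the derivative of $(g,f)$ at the trim is onto. Hence, for small $\xi$, there is a trim with $g=\bar\xi+\xi$ and $\eta\le C|\xi|$. Along this trim, (4) and (13) give $\alpha(|\xi|)\le\omega(C|\xi|)$. So $\tau=\omega/\alpha$ is bounded below by a positive constant near $0$.

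On a loop, $J=\int\tilde w\,dt$. Two unit-time arcs therefore prove (C1) for small $s_0$ and large $M$. For (C2), take $M$ so large that $L\ge4$, and put $\xi=z/(L-2)$. Move to the corresponding trim with zero offset, follow it for time $L-2$, and return with zero offset. The rotated cost is at most $2\omega(Cs)+L\,\omega(2C|z|/L)$, which has the required form.

Finally, (4) shows that $(\bar v,\bar u)$ minimizes $w-p\cdot(g-\bar\xi)$ among all trims. If $\ell$ is $C^1$, the Lagrange multiplier rule gives $\lambda$ such that $\tilde w$ and its derivative vanish at the trim. Take $\omega(s)$ to be $s$ times a positive concave modulus of continuity of this derivative. ∎

**Corollary 8.** Let the trim be regular and OCP (2) strictly dissipative. Consider optimal solutions with $R$-reachable boundary velocities.

**(a)** Let $f$ be bounded on $\mathbb X_V\times\mathbb U$, and let $\ell$ be $C^1$ near the trim. For every $\varepsilon>0$ there are $\nu,\delta_0>0$ such that $|d|\le\delta_0T$ implies $|v(t)-\bar v|\le\varepsilon$ on $[\nu,T-\nu]$.

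**(b)** Let $f,g$ be Lipschitz and $r>1$. Assume input-state strict dissipativity with rate $cs^r$, and (13) with $\omega(s)=Cs^r$. Then there are $T_0,\delta_0>0$ such that, for $T\ge T_0$ and $|d|\le\delta_0T$,

$$|v(t)-\bar v|\le C\Big(e^{-ct}+e^{-c(T-t)}+\frac{1+|d|}{T}\Big),\qquad t\in[0,T]. \tag{14}$$

If $g$ does not depend on $u$, the same bound holds for $\|u-\bar u\|_{L^r(t,t+1)}$ outside boundary layers of fixed length.

*Proof.* (a) An escape cost exists, and Lemma 7 gives $\kappa(s)\to0$ and $\pi(s)\to0$ as $s\to0$. Fix $\rho\le s_0/4$ with $C_0\kappa(\rho)\le\beta(\varepsilon)$. For small $\delta_0$ and large $\nu$, condition (8) holds for all $T\ge2\nu$, and $\theta(\nu/C_0)\le\rho$. Now apply (9).

(b) Since $|f|\le C\eta$, the derivative of $|v-\bar v|^r$ is bounded by $C\eta^r$. Hence $\alpha,\beta,\kappa$ can all be taken as multiples of $s^r$. Then $\tau$ is constant and $\theta$ is exponential. Condition (8) holds for $\rho=H(1+|d|)/T$ with a large constant $H$, and $\rho\le s_0/4$ for suitable $T_0,\delta_0$. This proves (14).

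If $g$ does not depend on $u$, then $|v-\bar v|$ and $|\dot y|$ are bounded on $[t,t+1]$ by a constant multiple $s$ of the right-hand side of (14). Outside fixed layers, and after adjusting $T_0$ and $\delta_0$, this $s$ is small. Compare the solution on $[t,t+1]$ with the unit-time arc from the proof of Lemma 7. That arc is part of a loop of duration $3$ with $\eta\le Cs$. Hence $c\int_t^{t+1}\eta^r\le J[t,t+1]\le Cs^r$. ∎

In (b), the stage cost may be nonconvex and even discontinuous. We close this section with the converse result, whose steady-state counterpart is due to Grüne and Müller [11].

**Proposition 9 (Dissipativity ⇔ near-optimal velocity turnpike).** Let $\mathbb X_V,\mathbb U$ be compact and $f,g,\ell$ continuous. Suppose that, for some $R$, every $v\in\mathbb X_V$ lies on a loop of duration at most $R$, and every $z\in\mathbb R^n$ is the offset of a loop of duration at most $R(1+|z|)$. Then the following are equivalent.

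**(i)** OCP (2) is input-state strictly dissipative with bounded $S$.

**(ii)** For all $\varepsilon,\Lambda>0$ there is $\nu(\varepsilon,\Lambda)<\infty$ with the following property. For all $T$ and all boundary data with $|d|\le\Lambda$, every feasible solution with cost within $\Lambda$ of the infimum satisfies $|\{t:\eta>\varepsilon\}|\le\nu(\varepsilon,\Lambda)$.

*Proof.* (i) ⇒ (ii). This is the argument of [5]. Bounded horizons are trivial. For large $T$, some feasible solution leaves the trim only for a bounded time. So the solutions in (ii) have bounded rotated cost, and this cost is at least $\alpha(\varepsilon)\,|\{t:\eta>\varepsilon\}|$.

(ii) ⇒ (i). Call a loop *closed* if its offset is zero. By (ii) and the continuity of $w$, the infimum of $\int w$ over closed loops of duration $T$ is at least $-o(T)$. Repeating a closed loop with $\int w<0$ would contradict this. The infimum is therefore $0$, the value on the trim.

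Consider a closed loop with $W=\int w$ that spends time $m>0$ in $\{\eta>\varepsilon\}$, and let $m'>0$. Repeat the loop until this time exceeds $m'$, and apply Lemma 4 to $h=(\dot y,w,\mathbf 1_{\{\eta>\varepsilon\}})$. We obtain at most $n+3$ subarcs with total offset $0$, total time $m'$ in $\{\eta>\varepsilon\}$, and $\int w=m'W/m$.

Connect both ends of each subarc to $\bar v$, and cancel the offset of the connections by one more loop. The result is a closed loop with $\int w\le m'W/m+\Lambda_0$, where $\Lambda_0$ depends only on the problem. Choose $m'=C_\varepsilon:=\nu(\varepsilon,\Lambda_0+1)+1$. Then (ii) forces $m'W/m>1$. Thus $m\le C_\varepsilon W$ for every closed loop.

Let $D=1+\max\eta$ and define

$$\alpha(s)=\sum_{j\ge1}\frac{2^{-j}}{D\,C_{1/j}}\max\{s-1/j,0\}.$$

This function is convex and vanishes only at $0$. Every closed loop satisfies $\int\alpha(\eta)\le\int w$.

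Let $\varphi(z)$ be the infimum of $\int(w-\alpha(\eta))$ over loops with offset $z$. Then $\varphi(0)=0$ and $\varphi(z)\le C(1+|z|)$. Appending a loop with offset $-z$ shows that $\varphi(z)\ge-C(1+|z|)$. By concatenation, $\varphi$ is subadditive.

The limit $\bar\varphi(z)=\lim_{j\to\infty}\varphi(jz)/j\le\varphi(z)$ therefore exists. It is subadditive, homogeneous for positive rational factors, and bounded in modulus by $C|z|$. Hence it is Lipschitz and sublinear. The Hahn–Banach theorem gives $p$ with $p\cdot z\le\bar\varphi(z)\le\varphi(z)$ for all $z$.

Finally, let $S(v)$ be the infimum of $\int(w-\alpha(\eta)-p\cdot\dot y)$ over arcs from $\bar v$ to $v$. This is the required supply of Willems [16]. It is bounded above by reachability. It is bounded below because each such arc extends in time at most $R$ to a loop, on which the integral is nonnegative. Concatenation gives the dissipation inequality. ∎

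## 4 Hyperbolic Velocity Turnpikes

We now specialize to fully actuated mechanical systems. Their cost may be much flatter in the velocity than in the acceleration.

**Assumption 10.** We have $g(v,u)=v$, and $\bar v$ is interior to $\mathbb X_V$. For some $1<\gamma_1\le\gamma_2$, the function $\alpha(s)/s^{\gamma_1}$ is positive and nondecreasing on $(0,\infty)$, and $\alpha(s)/s^{\gamma_2}$ is nonincreasing. Moreover:

- **(M1)** For some $p$ and $S$, every arc satisfies $J[a,b]\ge c\int_a^b\big(\alpha(|v-\bar v|)+|\dot v|^2\big)\,dt$.
- **(M2)** There are $\lambda\in\mathbb R^n$ and a bounded Borel feedback $\hat u(v,\zeta)\in\mathbb U$, defined near $(\bar v,0)$, such that $f(v,\hat u)=\zeta$ and
$$w(v,\hat u)-p\cdot(v-\bar v)-\lambda\cdot\zeta\le C\big(\alpha(|v-\bar v|)+|\zeta|^2\big).\qquad\square$$

Fix $s_0$ such that the ball $|v-\bar v|\le s_0$ lies in $\mathbb X_V$ and (M2) applies on it for $|\zeta|\le\sqrt{\alpha(s_0)}$. Let $\theta$ be given by (7) with $\tau(s)=s/\sqrt{\alpha(s)}$, so that $\dot\theta=-\sqrt{\alpha(\theta)}$. For $|d|<s_0T$, let $\rho_T\in(0,s_0)$ be the unique solution of

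$$T\rho_T=|d|+\int_{\rho_T}^{s_0}\frac{s\,ds}{\sqrt{\alpha(s)}}. \tag{15}$$

**Theorem 11 (Sharp rates).** Let Assumption 10 hold.

**(a)** For every $R$ there are $T_0,\delta_0,c,C>0$ such that, for $R$-reachable boundary velocities, $T\ge T_0$ and $|d|\le\delta_0T$, every optimal solution satisfies

$$|v(t)-\bar v|\le C\sigma(t),\qquad \sigma(t):=\max\{\rho_T,\ \theta(ct),\ \theta(c(T-t))\},\qquad t\in[0,T]. \tag{16}$$

**(b)** Let $n=1$, $v_0=\bar v+s_0$, $v_T=\bar v$ and $d=0$. For large $T$, every optimal solution satisfies $v(t)-\bar v\ge\theta(Ct)/2$ whenever $\theta(Ct)\ge C\rho_T$. It also satisfies $v(t)-\bar v\le-c\rho_T$ on a set of measure at least $cT$.

*Proof.* We rescale the cost so that the constant in (M1) is $1$, and we write $v$ for $v-\bar v$, so that $\dot y=v$.

(a) Put $\kappa(s)=s\sqrt{\alpha(s)}$ and $\pi(s)=C\alpha(s)/s$. The term $\lambda\cdot\dot v$ integrates to zero on loops. Hence loops generated by $\hat u$ have $J\le C\int(\alpha(|v|)+|\dot v|^2)$.

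For (C1), move linearly from $0$ to $v$ and back, taking time $\tau(s)$ each way. Then $|\dot v|^2\le\alpha(s)$, and the rotated cost is at most $C\kappa(s)$. For (C2), use the same ramps and hold the velocity $z/(L-\tau(s))$ between them. The total offset is $z$. The additional rotated cost is at most $CL\alpha(2|z|/L)\le|z|\pi(|z|/L)$, if the constant in $\pi$ is large enough.

Since $2\sqrt{\alpha(|v|)}\,|\dot v|\le\alpha(|v|)+|\dot v|^2$, the function $\beta(s)=2\int_0^s\sqrt\alpha$ is an escape cost. We have $\beta(s)\ge2\kappa(s/2)$, and $\kappa(s)/s$ increases. Therefore $\beta(x)\le C_0\kappa(s)$ implies $x\le Cs$.

Take $\rho=H\rho_T$ with a constant $H\ge2C_0$. For suitable $T_0,\delta_0$, equation (15) gives $\rho\le s_0/4$. Then $\Delta(\rho)/T\le\rho/H$, and

$$C_0\,\pi(C_0\rho/H)\le C\,(C_0/H)^{\gamma_1-1}\,\alpha(\rho)/\rho,$$

with $C$ independent of $H$. So (8) holds once $H$ is fixed large enough, and (9) gives (16).

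(b) The boundary velocities are $R$-reachable for some $R$, by (C1). We use the intervals $I_k$ from the proof of Theorem 5, with $\rho=H\rho_T$. Here $b_k=T$. Since $v$ is scalar and continuous, $[a_{k-1},a_k]$ is an $s_k$-excursion on which $v\ge s_k$, and $v$ passes from $2s_k$ to $s_k$ on it. Lemma 6 and the Cauchy–Schwarz inequality give

$$K\kappa(s_k)\ge\int_{a_{k-1}}^{a_k}\dot v^2\,dt\ge\frac{s_k^2}{a_k-a_{k-1}},\qquad\text{hence}\qquad a_k-a_{k-1}\ge\frac{\tau(s_k)}K .$$

The function $\tau$ changes by a bounded factor when its argument does. Summation therefore gives $Ca_k\ge\int_{s_k}^{s_0}\tau(x)x^{-1}dx$, that is, $\theta(Ca_k)\le s_k$. For $t\in[a_{k-1},a_k]$ we obtain $\theta(Ct)\le s_{k-1}\le2v(t)$. For $t\ge a_{k_*}$ we have $\theta(Ct)\le s_{k_*}<4H\rho_T$. This proves the first assertion.

Since $s_{k_*}<4H\rho_T$, the same comparison of sums and integrals yields

$$\int_0^{a_{k_*}}v\,dt\ge\frac1K\sum_{k=1}^{k_*}s_k\tau(s_k)\ge c_1\int_{\rho_T}^{s_0}\tau(x)\,dx=c_1T\rho_T$$

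for some $c_1>0$. As $d=0$, the integral of $v$ over $[a_{k_*},T]$ is at most $-c_1T\rho_T$. By (12), $|v|\le C_1\rho_T$ on this interval. Consequently, $v\le-c_1\rho_T/2$ on a set of measure at least $c_1T/(2C_1)$. ∎

**Definition 12 (Hyperbolic velocity turnpike).** OCP (2) has a *hyperbolic velocity turnpike* if for every $R$ there are $C$ and $\nu(T)=o(T)$ with the following property. For large $T$, all optimal solutions with $R$-reachable boundary velocities and $|d|\le R$ satisfy $|v(t)-\bar v|\le C/T$ on $[\nu(T),T-\nu(T)]$. The turnpike has *bounded layers* if $\nu$ can be chosen constant. □

**Corollary 13 (Threshold).** Let Assumption 10 hold.

**(a)** OCP (2) has a hyperbolic velocity turnpike if $\displaystyle\int_0^1\frac{s\,ds}{\sqrt{\alpha(s)}}<\infty$.

**(b)** It has one with bounded layers if $\displaystyle\int_0^1\frac{ds}{\sqrt{\alpha(s)}}<\infty$.

For $n=1$, both conditions are also necessary, provided that optimal solutions exist for the data of Theorem 11(b) and all large $T$. For every $n$, they are necessary for the unconstrained problem with $\ddot q=u$ and $\ell=\alpha(|v|)+|u|^2$.

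*Proof.* Under the condition in (a), equation (15) gives $\rho_T\le C/T$. Moreover, $\int_0^\infty\theta\,dt=\int_0^{s_0}\tau\,ds<\infty$. Since $\theta$ is nonincreasing, $t\theta(t)\to0$. The first time $\nu(T)$ at which $\theta(ct)\le1/T$ is thus $o(T)$. Under the condition in (b), $\theta$ vanishes after a finite time. Sufficiency now follows from (16).

For necessity, take the data of Theorem 11(b) and note that $\rho_T\to0$. If the first integral diverges, then $T\rho_T\to\infty$, while $|v-\bar v|\ge c\rho_T$ on a set of measure at least $cT$. If the second integral diverges, then $\theta$ is everywhere positive. At any fixed time $t$ we then have $v(t)-\bar v\ge\theta(Ct)/2>0$ for all large $T$.

For the last problem, optimal solutions exist by the direct method in $H^1$. Orthogonal projection onto a line does not increase the cost. Hence the scalar optimal solutions remain optimal in $\mathbb R^n$. ∎

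**Remark 14 (Length of the layers).** The example of [5] has $\alpha(s)=s^2$, so the first integral converges and the second diverges. Theorem 12 of [5] is stated with layers of fixed length. For nonzero boundary velocities this needs a correction, since the term $v_0\sinh(T-t)/\sinh T$ in its proof tends to $v_0e^{-t}$ at fixed $t$. By Theorem 11, layers of order $\log T$ are sufficient and in general necessary. □

## 5 Relation to the Optimality Conditions

Theorem 12 of [5] also covers the input and the adjoints. We extend this part to degenerate and nonconvex costs.

Let $\ddot q=u$ without constraints, so that $\bar u=0$, and let $\ell$ be $C^1$. With $\alpha$ as in Assumption 10, suppose that $\tilde w=w-p\cdot(v-\bar v)-\lambda\cdot u$ satisfies

$$c\big(\alpha(|v-\bar v|)+|u|^2\big)\le\tilde w\le C\big(\alpha(|v-\bar v|)+|u|^2\big), \tag{17}$$

$$s\,|\partial_v\tilde w|+\sqrt{\alpha(s)}\,|\partial_u\tilde w|\le C\big(\alpha(s)+|u|^2\big)\quad\text{whenever }|v-\bar v|\le s. \tag{18}$$

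Then Assumption 10 holds with $S(v)=\lambda\cdot v$. For convex $\ell$, condition (18) follows from (17). To see this, apply the gradient inequality with increments of length $s$ in $v$ and of length $\sqrt{\alpha(s)}$ in $u$.

Pontryagin's maximum principle reads

$$\dot\lambda_q=0,\qquad \dot\lambda_v=-\partial_v\ell-\lambda_q,\qquad u(t)\text{ minimizes }u\mapsto\ell(v(t),u)+\lambda_v(t)\cdot u. \tag{19}$$

It holds in this normal form for every optimal solution with bounded input, because the dynamics are linear and controllable. The trim satisfies (19) with $(\lambda_q,\lambda_v)=(-p,-\lambda)$.

**Proposition 15 (Inputs and adjoints).** Assume (17) and (18). If an optimal solution as in Theorem 11(a) satisfies (19), then

$$|\lambda_q+p|\le C\,\frac{\alpha(\rho_T)}{\rho_T},\qquad |u(t)|+|\lambda_v(t)+\lambda|\le C\sqrt{\alpha(\sigma(t))}\quad\text{for almost all }t.$$

*Proof.* Put $\mu_q=\lambda_q+p$ and $\mu_v=\lambda_v+\lambda$. These satisfy (19) with $\tilde w$ in place of $\ell$.

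Fix $t$ and let $s=\sigma(t)$. Since $\rho_T\le s_0/4$, the interval $[\rho_T,s_0]$ contains $[s/2,s]$ or $[s,2s]$. Hence (15) gives $s\tau(s)\le CT\rho_T$, and so $\tau(s)\le CT$. We also have $|\dot\sigma|\le C\sqrt{\alpha(\sigma)}$. Therefore $t$ lies in an interval $W\subseteq[0,T]$ of length $c\tau(s)$ on which $\sigma\le2s$. On $W$ we have $|v-\bar v|\le Cs$.

Compare $v$ on $W$ with the quadratic polynomial that has the same endpoint values and the same mean. This polynomial stays within $Cs$ of $\bar v$, and its derivative is bounded by $Cs/|W|\le C\sqrt{\alpha(s)}$. Optimality and (17) give $\int_W|u|^2\le C|W|\alpha(s)$. Since $\mu_v=-\partial_u\tilde w$, condition (18) yields

$$\frac1{|W|}\int_W|\mu_v|\,dt\le C\sqrt{\alpha(s)},\qquad \int_W|\partial_v\tilde w|\,dt\le C\sqrt{\alpha(s)}.$$

By the second bound, $\mu_v$ differs on $W$ by at most $C\sqrt{\alpha(s)}$ from an affine function with slope $-\mu_q$. By the first bound, the mean modulus of this affine function is at most $C\sqrt{\alpha(s)}$, and hence so is its maximum. Thus

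$$|\mu_v(t)|\le C\sqrt{\alpha(s)},\qquad |\mu_q|\le C\sqrt{\alpha(s)}/|W|\le C\alpha(s)/s .$$

Comparison with $u=0$ in the minimum condition gives $c|u|^2+\mu_v\cdot u\le C\alpha(s)$, which bounds $u(t)$.

Finally, (15) gives $\int_{H\rho_T}^{s_0}\tau(x)x^{-1}dx\le T/H$. In the proof of Theorem 11 we had $H\ge2C_0$, and the constant $c$ in (16) is $1/C_0$. Hence $\sigma(T/2)\le H\rho_T$. Taking $t=T/2$ proves the bound on $\mu_q$. ∎

## 6 Illustrative Examples

We first consider $\ddot q=u$ with $\ell=|v|^r+|u|^2$, where $r>1$, and with bounded $d$. Solving (7) and (15) gives the following orders.

| Exponent | Profile $\theta(t)$ | Interior rate $\rho_T$ | Layer length for the bound $C/T$ |
|---|---|---|---|
| $1<r<2$ | zero after finite time | $1/T$ | $1$ |
| $r=2$ | $e^{-t}$ | $1/T$ | $\log T$ |
| $2<r<4$ | $(1+t)^{-2/(r-2)}$ | $1/T$ | $T^{(r-2)/2}$ |
| $r=4$ | $(1+t)^{-1}$ | $(\log T)/T$ | bound fails |
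| $r>4$ | $(1+t)^{-2/(r-2)}$ | $T^{-2/(r-2)}$ | bound fails |

By Theorem 11(b), all these orders are attained, up to constant factors in amplitude and time. The upper bounds persist if $\ell$ is multiplied by any Borel function with values between two positive constants.

In particular, the smooth, strictly convex cost $v^4+u^2$ is strictly dissipative but has no hyperbolic velocity turnpike. Its incoming arc gains a displacement of order $\log T$, which the rest of the solution must undo.

The second example shows that the condition on $\pi$ in (8) can determine the true rate. Let $n=1$, $\ddot q=u$, $|v|\le1$, $|u|\le1$ and $2<r<3$. Put $h_1=1/8$ and $h_{j+1}=h_j^2$. Choose $\chi:[-1,1]\to[0,1]$, continuous away from $0$, with $\chi(h_j)=0$ for all $j$ and $\chi=1$ outside $\bigcup_j(h_j/2,2h_j)$. Consider

$$\ell=\chi(v)v^2+|v|^r+|uv|+u^2,\qquad v_0=v_T=0,\qquad d=1 .$$

The cost is continuous and convex in $u$, so optimal solutions exist for large $T$. We may take $\alpha(s)=s^r$ and $\beta(s)=s^2/2$. Lemma 7 gives $\kappa(s)=3s^2$ and $\pi(s)=Cs$. Since $\tau(s)=3s^{2-r}$ is integrable, $\Delta$ is bounded. Theorem 5 therefore yields, for large $T$,

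$$\max_t|v(t)|\le CT^{-1/(r-1)}.$$

To see that this order is attained, take $T=h_j^{1-r}/8$ with $j$ large. Accelerate to $h_j$ in unit time, hold this velocity for time $1/h_j-1$, brake in unit time, and then rest. This solution is feasible, and its cost is at most $8h_j^2+h_j^{r-1}\le1/(4T)$.

On the other hand, a feasible solution with $\max|v|\le h_j/2$ satisfies $\chi(v)v^2\ge v^2-4h_j^4$. By the Cauchy–Schwarz inequality, its cost is at least $1/T-4h_j^4T>1/(2T)$. Along these horizons, every optimal solution therefore has $\max|v|>h_j/2=cT^{-1/(r-1)}$.

## 7 Conclusions

Strict dissipativity, combined with bounds on steering and escape costs, yields pointwise velocity turnpikes without the use of optimality conditions. For the fully actuated systems of Assumption 10, equation (15) gives the optimal interior rate, and an integral condition on $\alpha$ decides whether this rate is hyperbolic. Under compactness and controllability, strict dissipativity is also necessary for the velocity turnpike property of near-optimal solutions.

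We have not shown that Theorem 5 is sharp for every choice of $\alpha,\beta,\kappa,\pi$. Our verifications of Assumption 3 also exclude underactuated systems with $\dot q=v$. Both cases remain for further work.

## References

[1] D. Burago. Periodic metrics. *Adv. Soviet Math.* 9, 1992.

[2] T. Damm, L. Grüne, M. Stieler, K. Worthmann. An exponential turnpike theorem for dissipative discrete time optimal control problems. *SIAM J. Control Optim.* 52, 2014.

[3] C. Esteve-Yagüe, B. Geshkovski, D. Pighin, E. Zuazua. Turnpike in Lipschitz-nonlinear optimal control. *Nonlinearity* 35, 2022. arXiv:2011.11091.

[4] T. Faulwasser, K. Flaßkamp, S. Ober-Blöbaum, K. Worthmann. Towards velocity turnpikes in optimal control of mechanical systems. arXiv:1907.01786, 2019.

[5] T. Faulwasser, K. Flaßkamp, S. Ober-Blöbaum, K. Worthmann. A dissipativity characterization of velocity turnpikes in optimal control problems for mechanical systems. *IFAC-PapersOnLine* 54(9):624–629, 2021. Statement numbers refer to arXiv:2002.04388.

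[6] T. Faulwasser, K. Flaßkamp, S. Ober-Blöbaum, M. Schaller, K. Worthmann. Manifold turnpikes, trims, and symmetries. *Math. Control Signals Systems* 34, 2022. arXiv:2104.03039.

[7] T. Faulwasser, M. Korda, C. N. Jones, D. Bonvin. On turnpike and dissipativity properties of continuous-time optimal control problems. *Automatica* 81, 2017.

[8] K. Flaßkamp, S. Maslovskaya, S. Ober-Blöbaum, B. Wembe. Trim turnpikes for optimal control problems with symmetries. *Math. Control Signals Systems*, 2025.

[9] E. Frazzoli, M. A. Dahleh, E. Feron. Maneuver-based motion planning for nonlinear systems with symmetries. *IEEE Trans. Robotics* 21, 2005.

[10] M. Fliess, C. Lobry, E. Trélat. A flatness proof of the exponential turnpike phenomenon for linear-quadratic optimal control problems. arXiv:2604.05511, 2026.

[11] L. Grüne, M. A. Müller. On the relation between strict dissipativity and turnpike properties. *Systems Control Lett.* 90, 2016.

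[12] D. Pighin, N. Sakamoto. The turnpike with lack of observability. arXiv:2007.14081, 2020.

[13] W. Stromquist, D. R. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.* 108:241–248, 1985.

[14] H. V. Tran, Y. Yu. Optimal convergence rate for periodic homogenization of convex Hamilton–Jacobi equations. arXiv:2112.06896, 2021.

[15] E. Trélat. Linear turnpike theorem. *Math. Control Signals Systems* 35, 2023. arXiv:2010.13605.

[16] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.* 45, 1972.
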